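# The Last Spike of Stochastic Gradient Descent: A Universal Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time $T$ of the last large loss spike of stochastic gradient descent is studied for the wide, shallow linear network analysed by Gess and Heydecker. Every run converges, and $T$ has an exponential tail if the log-drift has no zero in the available range of curvatures. Otherwise, under Gaussian initialisation, $T$ is shown to have infinite mean, with no tuning of the learning rate. Its tail is at least of order $t^{-1}$, or $t^{-3/4}$ if there is a double zero, and these exponents are exact under an explicit condition on the data. For arbitrary inputs and almost every choice of sampling probabilities, the tail is shown to be of exact order $t^{-1}$, with a constant that is asymptotically independent of the spike threshold.

## 1 Introduction

The loss of a network trained by stochastic gradient descent (SGD) at a large learning rate is often interrupted by spikes, which have been traced to the catapult mechanism [8, 14]. For a shallow network of width $n$, Gess and Heydecker [2] showed that the first spike is governed by an explicit log-drift $G$, evaluated at the initial curvature $\lambda_0$. In the *inflationary* regime $G(\lambda_0)>0$, a spike arrives within $O(\log n)$ steps. In the *deflationary* regime $G(\lambda_0)<0$, it is polynomially unlikely.

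Each large spike uses up a fixed amount of curvature, so spiking must eventually stop. To decide that training has settled, one needs to know when:

> *How long after the loss has apparently converged can SGD still produce a spike?*

In either regime, the drift of the log-loss suggests an answer with an exponential tail. We show that this is false. A spike can leave the curvature close to a zero of $G$. The loss then stays extremely small for a long time, while its logarithm performs an almost unbiased random walk, and finally returns as a large spike.

### 1.1 Contribution

1. A zero of $G$ below $\lambda_0$ gives the last spike a tail of at least $c/t$, and hence infinite mean, provided one sample is below its own critical rate. From an inflationary start, $c$ does not depend on the width (Theorem 2).
2. The tail exponent is $1$ for simple zeros and $3/4$ for a double zero, under an explicit condition on the data (Theorem 3). The spike exponent of [2], by contrast, varies continuously with the data.
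3. For arbitrary inputs and almost every sampling law, the tail is of exact order $1/t$, and late spikes arise from one long silence at an almost critical curvature (Theorem 4).
4. In the case $G(\lambda_0)=0$, which the theorems of [2] for this model leave open, moderate spikes occur with high probability (Proposition 3.1).

### 1.2 The Model & Main Results

The network is $f(\Theta;s)=n^{-1/2}\sum_{r\le n}a_rw_rs$. It is trained with quadratic loss and learning rate $\eta$ on inputs $s_1,\dots,s_m$ with labels $0$. The indices $i(1),i(2),\dots$ are drawn independently with probabilities $p_i>0$. We put $h_i=\eta s_i^2$ and assume $m\ge2$ and $0<h_1<\dots<h_m$.

The prediction is $\mu=f(\Theta;1)$ and the curvature is $\lambda=n^{-1}\sum_r(w_r^2+a_r^2)$. With $x=\mu/\sqrt n$, the pair $z_t=(x_t,\lambda_t)$ evolves by $z_{t+1}=F_{i(t+1)}(z_t)$, where [2, 8]
$$F_i(x,\lambda)=\big((b_i(\lambda)+h_i^2x^2)\,x,\ \ \lambda-h_i(4-h_i\lambda)x^2\big),\qquad b_i(\lambda)=1-h_i\lambda. \tag{1.1}$$
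Writing $(x',\lambda')=F_i(x,\lambda)$, we have
$$\lambda'\pm2x'=(\lambda\pm2x)(1\mp h_ix)^2. \tag{1.2}$$
Fix $\Lambda<4/h_m$, where $4/h_m$ is the maximal curvature of [2]. The set $\mathcal K=\{2|x|\le\lambda\le\Lambda\}$ is invariant, and on it
$$cx^2\le\lambda-\lambda'\le Cx^2,\qquad -3<b_i(\lambda)\le x'/x\le1,\qquad \sum_tx_t^2\le C. \tag{1.3}$$
The loss is proportional to $\mu^2$, so every run converges to zero loss. For a threshold $\kappa>0$, the **time of the last spike**
$$T=\sup\{t\ge 0:|\mu_t|\ge\kappa\sqrt n\},\qquad\sup\emptyset=0,$$
is therefore finite.

The log-drift and spike exponent of [2] are
$$G(\lambda)=\sum_ip_i\log|b_i(\lambda)|,\qquad\vartheta(\lambda)=\sup\Big\{\theta\ge0:\sum_ip_i|b_i(\lambda)|^\theta\le1\Big\}.$$
Note that $\vartheta=0$ where $G>0$. We call the points $1/h_i$ *poles*, and the zeros of $G$ in $(0,\Lambda]$ *critical curvatures*. Since $G''<0$ between poles, there are finitely many critical curvatures, each a simple or double zero. Put $\gamma=1$ if all are simple, and $\gamma=3/4$ otherwise. With $\zeta_1$ the smallest of them, we will sometimes assume that
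$$\text{for every }i:\qquad h_i\zeta_1>1\quad\text{or}\quad3h_i(\Lambda-\zeta_1)<(1-h_i\Lambda)(4-h_i\Lambda). \tag{1.4}$$
This holds for every $\Lambda$ if $h_m\le2h_1$. For every dataset, it holds when $\Lambda$ is close enough to $\zeta_1$.

For Gaussian initialisation, our results read as follows.

**Theorem 1.** *Let the initial weights be independent $N(0,\lambda_\circ/2)$ variables, conditioned on $\lambda_0\le\Lambda$, where $\lambda_\circ<\Lambda$ and $G(\Lambda)\ne0$. Let $\kappa$ be sufficiently small and $n$ sufficiently large.*

a) *[No Critical Curvature] If $G<0$ on $(0,\Lambda]$, then $\mathbb P(T>t)\le Ce^{-ct}$.*

b) *[Infinite Mean] Otherwise $\mathbb P(T>t)\ge c_nt^{-\gamma}$ for all $t\ge1$, so $\mathbb ET=\infty$. If $G(\lambda_\circ)>0$ and $\lambda_\circ<2/h_1$, then $\mathbb P(T>t)\ge c/t$ with $c>0$ independent of $n$.*

c) *[Exponent] In case b), if (1.4) holds, then $\mathbb P(T>t)=t^{-\gamma+o(1)}$ as $t\to\infty$.*

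d) *[Constant] For any inputs and Lebesgue-almost every $(p_i)$, there is $C_\star<\infty$, independent of $\kappa$ and positive in case b), such that*
$$\frac{C_\star}{1+3\kappa}\le\liminf_{t\to\infty}t\,\mathbb P(T>t)\le\limsup_{t\to\infty}t\,\mathbb P(T>t)\le C_\star. \tag{1.5}$$

**Remark 1.1.**

1. **Mean loss.** We have $\sum_{s>t}\mathbb E\mu_s^2\ge\kappa^2n\,\mathbb P(T>t)$. In case b), the expected loss is therefore not $o(t^{-2})$.
2. **Scope.** The power laws use the randomness of the initialisation, and the upper bounds are for fixed $n$. When (1.4) fails, we have no matching upper bound for a null set of sampling laws.

The exponents have a simple explanation. While the loss is small, $\log|x_t|$ is nearly a random walk with drift $G(\lambda)$. It can stay low for time $t$ and then return only if $|G(\lambda)|\lesssim t^{-1/2}$, and it then does so with probability of order $t^{-1/2}$. The admissible curvatures form a window of length $t^{-1/2}$ at a simple zero and $t^{-1/4}$ at a double zero.

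**Key Challenge.** This explanation assumes that the curvature lands in a tiny prescribed window with probability proportional to its length. The sampling noise is discrete, and the maps $F_i$ fold the plane, so this is not automatic. We obtain the lower bound by a shooting argument along a curve of initial conditions. Under (1.4), the upper bound comes from an almost invariant measure. In general, we use that changing $(p_i)$ moves the zeros of $G$ without changing the maps $F_i$. After $s$ samples, the trajectory has located a zero only to accuracy $s^{-1/2}$, and it cannot aim more precisely than that.

**Organisation of the Paper.** Examples and related work complete this section. Section 2 collects tools, and Section 3 treats spikes at a critical curvature. Section 4 proves the lower bound, Section 5 identifies the exponent, and Section 6 identifies the constant. An estimate on spike collapse is deferred to Appendix A.

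### 1.3 Examples of the Theorem

In both examples $\eta=1$ and $p_1=p_2=\frac12$.

**A simple zero.** For the inputs $(1,1.3)$ considered in [2], the only critical curvature is $2.69/1.69\approx1.592$, and (1.4) holds for every admissible $\Lambda$. For $\lambda_\circ\in(1.592,2)$ we obtain $c/t\le\mathbb P(T>t)\le t^{-1+o(1)}$, with $c$ independent of the width.

**A double zero.** For the inputs $(1,1+\sqrt2)$, the product $b_1b_2$ has minimum $-1$, attained at $2-\sqrt2$. Thus $G\le0$ on $(0,4/h_2)$, and there is no inflationary regime at all. Condition (1.4) holds for every $\Lambda\in(2-\sqrt2,4/h_2)$, so $\mathbb P(T>t)=t^{-3/4+o(1)}$.

### 1.4 Literature Review and Discussion

*Catapults and stability.* The closest work is [2], from which we take the model, the use of powers of $|\mu|$ as sub- and supermartingales, and the Cramér tilt. It studies the onset of a spike and the resulting fall in curvature. For full-batch descent, Lewkowycz et al. [8] found that the convergence time diverges when the learning rate is tuned to its critical value. Chemnitz and Engel [1] showed that the sign of a Lyapunov exponent, here $G$, decides which minima lie in the support of the limit of SGD. They exclude the case where it vanishes. To our knowledge, the time of the last spike has not been studied.

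*Heavy tails and intermittency.* The heavy tails of SGD in [3, 5] concern the size of the iterates, and their exponents depend on the hyperparameters. In on-off intermittency, the length of a quiet phase has tail $t^{-1/2}$ when a parameter is tuned to the onset of instability [4]. The idea that sweeping a parameter through an instability produces power laws is due to Sornette [11]. Here the parameter is moved by the spikes themselves, and controlling its law is the main work.

*Methods.* We use Sakhanenko's strong approximation [10, 13] and a random-walk estimate of Pemantle and Peres [9]. Averaging over a parameter to control a resonance is in the spirit of Wegner's estimate [12]. The $\sqrt s$ comparison between a likelihood and its average is familiar from universal coding [7].

## 2 Preliminaries

Constants $c,C$ may depend on the data and on $\Lambda$. Except in Proposition 2.2 and Theorems 2 and 3, they are locally uniform in $(p_i)$. We write $\mathcal F_t=\sigma(z_0,i(1),\dots,i(t))$. For a word $\omega=(i_1,\dots,i_N)$, let $F_\omega=F_{i_N}\circ\dots\circ F_{i_1}$, and let $p(\omega)$ be its probability.

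The *walk frozen at* $\zeta$ is $S_k=\sum_{j\le k}\log|b_{i_j}(\zeta)|$. Its steps have mean $G(\zeta)$ and variance $\sigma^2(\zeta)$. For $\lambda>0$, at most one index has $|b_i(\lambda)|=1$. Every critical curvature therefore satisfies
$$\sigma(\zeta)>0,\qquad2/h_m<\zeta<2/h_1. \tag{2.1}$$

**Lemma 2.1 (Freezing).** *Let $\zeta$ range over a compact set without poles. There is $\delta_0\in(0,1)$ such that every real or complex orbit with $\sum_{k<N}(|\lambda_k-\zeta|+|x_k|^2)\le\delta_0$ satisfies*
$$\tfrac12|x_0|e^{S_N}\le|x_N|\le2|x_0|e^{S_N}.$$

*Proof.* Each factor in (1.1) equals $b_i(\zeta)\big(1+O(|\lambda_k-\zeta|+|x_k|^2)\big)$. ∎

We use Sakhanenko's theorem [10], as stated in [13, Theorem 1], together with a Gaussian bound between integer times. A walk with bounded steps, of mean $g$ and variance $\sigma^2$, can be coupled to a Brownian motion $B$ so that
$$\mathbb P\Big(\sup_{s\le N}|S_{\lfloor s\rfloor}-gs-\sigma B_s|>r\Big)\le CNe^{-cr}. \tag{2.2}$$
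The constants depend only on the bound on the steps.

To handle poles, fix $\rho_0>0$ with $p_j\log(2\rho_0)\le-4$ for all $j$. We say that $\lambda$ is *near pole $j$* if $|b_j(\lambda)|\le\rho_0$. If also $h_m^2x^2\le\rho_0$, then index $j$ multiplies $|x|$ by at most $2\rho_0$, and any other index by at most $3$. So $\log|x|$ is dominated there by a walk with bounded steps and drift at most $-2$. For some $\beta_0\in(0,1)$,
$$p_j(2\rho_0)^\beta+(1-p_j)3^\beta\le1-\beta,\qquad0<\beta\le\beta_0. \tag{2.3}$$

**Proposition 2.2.** *If $G<0$ on $(0,\Lambda]$, then $\mathbb P(T>t)\le Ce^{-ct}$ for every initial law on $\mathcal K$, with constants depending on $\kappa$.*

*Proof.* By compactness there is $\delta>0$ with $\sum_ip_i\log(|b_i|+h_m^2\delta^2)\le-c$ on $[2\kappa,\Lambda]$. For small $\beta>0$, it follows that $\sum_ip_i(|b_i|+h_m^2\delta^2)^\beta\le e^{-c'}$ there. Steps with $|x|>\delta$ lower $\lambda$ by at least $c\delta^2$. Hence
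$$|x_t|^\beta e^{c't+C'\lambda_t}\mathbf 1(\lambda_t\ge2\kappa)$$
is a supermartingale for large $C'$. Since $|x_t|\ge\kappa$ implies $\lambda_t\ge2\kappa$, we get $\mathbb P(|x_t|\ge\kappa)\le Ce^{-c't}$. Summing over later times gives the claim. ∎

## 3 Spikes at a Critical Curvature

At a zero of $G$, the frozen walk is recurrent. The true process lowers its own curvature, which may make its drift negative. We show that this rarely prevents a spike.

**Proposition 3.1.** *There are $\epsilon,\kappa_0,C_1>0$ such that the following holds. If $(x,\lambda)\in\mathcal K$, if $\lambda$ is within $\epsilon$ of a critical curvature, and if $0<|x|\le\kappa\le\kappa_0$, then*
$$\mathbb P_{x,\lambda}\big(|x_t|\ge\kappa\text{ for some }t\big)\ge\frac{|x|^{C_1|G(\lambda)|}}{1+3\kappa}.$$

In particular, if $G(\lambda_0)=0$ and $\mu_0\ne0$, then $|\mu_t|$ reaches any threshold $M=o(\sqrt n)$ with probability tending to one. We always take $\kappa_0\le\min(1/6,1/(2h_m))$.

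*Proof.* **Step 1. A Moving Exponent.** Take a compact neighbourhood $U$ of the critical curvature, without poles, on which
$$\sum_ip_i\log^2|b_i|\ge c,\qquad\sum_ip_i|b_i|\ge1+c.$$
This is possible by (2.1) and the strict Jensen inequality. By Taylor's formula, $\sum_ip_i|b_i|^\theta\ge1+\theta G+c\theta^2$ on $U$ for $0\le\theta\le1$.

Put $\theta_t=C_1(|G(\lambda)|+\lambda-\lambda_t)$, with $C_1$ so large that $c\theta_t\ge|G(\lambda_t)|$ while $\lambda_t\in U$. Choose $\epsilon$ so that $\lambda_t\ge\lambda-\epsilon$ forces $\lambda_t\in U$ and $\theta_t\le1$. At such times,
$$\sum_ip_i|b_i(\lambda_t)|^{\theta_t}\ge1.$$

**Step 2. A Submartingale.** Let $\tau$ be the first time that $|x_t|\ge\kappa$ or $\lambda_t<\lambda-\epsilon$, and set
$$V_t=|x_t|^{\theta_t}+|x_t|-2(\lambda-\lambda_t)/\epsilon.$$
For $t<\tau$, the change of exponent costs at most $Cx_t^2\log(1/|x_t|)$. The cubic term in (1.1) and the last term of $V$ cost at most $Cx_t^2$. Therefore
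$$\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]\ge c|x_t|-Cx_t^2\log(1/|x_t|)\ge0$$
if $\kappa_0$ is small. Thus $V_{t\wedge\tau}$ is a bounded submartingale.

On $\{\tau=\infty\}$ we have $x_t\to0$ and $\theta_t\ge\theta_1>0$ for $t\ge1$, so its limit is at most $0$. If $\lambda_\tau<\lambda-\epsilon$, then $V_\tau\le0$. Otherwise $|x_\tau|\ge\kappa$ and $V_\tau\le1+3\kappa$. Optional stopping completes the proof. ∎

## 4 Late Spikes: The Lower Bound

**Theorem 2.** *Let $\zeta$ be a critical curvature, and let $I\subset(\zeta,\Lambda]\cap(0,2/h_1)$ be a compact interval without poles or zeros of $G$. Let $\lambda_0\in I$, and let $\mu_0$ have a density that is at least $c_0>0$ on $[0,1]$. There are $c,n_0>0$, depending only on the data, $\Lambda$, $I$ and $c_0$, such that for $n\ge n_0$, $\kappa\le\kappa_0$ and $t\ge1$,*
$$\mathbb P(T>t)\ge c\,n^{-\vartheta(\lambda_0)/2}\times\begin{cases}t^{-1}&\text{if }G'(\zeta)\ne0,\\t^{-3/4}&\text{if }G'(\zeta)=0.\end{cases}$$

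*Proof.* By monotonicity, we may take $\kappa=\kappa_0$ and $t$ a large integer. Put $r=t^{-1/2}$ in the first case and $r=t^{-1/4}$ in the second. We follow the whole curve of initial conditions $u\mapsto(u/\sqrt n,\lambda_0)$.

**Step 1. Removing the Width.** Let $S$ be frozen at $\lambda_0$. For a small $\delta$ to be chosen, let $N$ be its first passage time above $y=\log(\delta\sqrt n)$. Under the tilted sampling law $\mathbb Q$ with weights $p_i|b_i(\lambda_0)|^{\vartheta(\lambda_0)}$, the drift is positive, uniformly on $I$. Set
$$W=\sum_{k\le N}(N-k+1)e^{2(S_k-y)}.$$
Wald's identity gives $\mathbb E_{\mathbb Q}[N-k\mid\mathcal F_k]\le C(1+y-S_k)$ on $\{k<N\}$. The expected number of visits to any unit interval is bounded. Hence $\mathbb E_{\mathbb Q}W\le C_2$, independently of $y$, and
$$\mathbb P(N<\infty,\ W\le2C_2)\ge\tfrac12e^{-\vartheta(\lambda_0)(y+\log3)}\ge cn^{-\vartheta(\lambda_0)/2}. \tag{4.1}$$

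Fix a word $\omega$ of length $N$ realising this event, and a complex $u$ with $|u|<2$. If $\delta$ is small, induction with Lemma 2.1 shows that the orbit of $(u/\sqrt n,\lambda_0)$ satisfies
$$|x_k|\le4\delta e^{S_k-y},\qquad\sum_{k\le N}(|\lambda_k-\lambda_0|+|x_k|^2)\le C\delta^2W\le\delta_0.$$
So $u\mapsto F_\omega(u/\sqrt n,\lambda_0)$ belongs to the family $\Gamma$ of holomorphic curves $\phi=(x,\lambda)$ on $\{|u|<2\}$ with
$$|\phi|\le C,\qquad\phi(0)\in\{0\}\times I,\qquad|x'(0)|\ge\delta,\qquad\phi([0,1])\subset\mathcal K\cap\{\lambda\le\max I\}.$$
This family does not depend on $n$, and it is compact by Montel's theorem.

**Step 2. Crossing the Critical Curvature.** Put $c_1=\frac12\min(\zeta-2/h_m,\ \min I-\zeta)>0$, and let $\delta_1>0$ be arbitrary. We claim that each $\phi\in\Gamma$ admits a word $\omega'$, from a fixed finite set, such that $(\tilde x,\tilde\lambda)=F_{\omega'}\circ\phi$ satisfies
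$$\max_{[0,1]}|\tilde x|<\delta_1,\qquad\min_{[0,1]}\tilde\lambda<\zeta-c_1,\qquad\tilde\lambda(0)>\zeta+c_1. \tag{4.2}$$

The first coordinate of $F_m^k\circ\phi$ has non-zero derivative at $0$, so it has finitely many zeros in $[0,1]$. Choose $u\in[0,1]$ avoiding these zeros for all $k$. Along the $F_m$-orbit of $\phi(u)$, the first coordinate tends to zero without vanishing. The limiting curvature is therefore at most $2/h_m$, and some iterate has curvature below $\zeta-c_1$.

Next apply $F_1$ a further $j$ times. Since $h_1\lambda<2$, (1.3) shows that $|x|$ does not increase under these steps and has bounded sum of squares. Thus $x^2\le C/j$ afterwards, uniformly on $[0,1]$. The point $\phi(0)$ is fixed by every map, so (4.2) holds for large $j$. The conditions are open in $\phi$, and compactness proves the claim.

The resulting curves are uniformly bounded on $\{|u|<2\}$, and $|\tilde x'(0)|\ge c$. Their derivatives are therefore bounded on $[0,1]$. By Jensen's formula, $\tilde x$ has at most $C$ zeros $u_j$ in $\{|u|\le3/2\}$. Dividing these out and using Harnack's inequality gives $|\tilde x(u)|\ge c\prod_j|u-u_j|$ on $[0,1]$. Consequently,
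$$\big|\{u\in[0,1]:|\tilde x(u)|\le\rho\}\big|\le C\rho^c,\qquad\rho>0. \tag{4.3}$$

**Step 3. Shooting.** Now let $S$ be frozen at $\zeta$, and put $N=\lfloor t^{1/4}\rfloor$. By [9, Theorem 3.2], a centred walk with finite positive variance stays above an increasing positive sequence $f(k)$ for $k_0\le k\le N$ with probability at least $cN^{-1/2}$, for some $k_0$, provided $\sum f(k)k^{-3/2}<\infty$. Apply this to $-S$ with $f(k)=k^{1/4}$. Together with Harris's inequality and the central limit theorem, it gives a constant $K$ with
$$\mathbb P\big(S_k\le K-k^{1/4}\text{ for all }k\le N,\ \ S_N\le-\sqrt N\big)\ge cN^{-1/2}. \tag{4.4}$$

Fix a word realising this event. Let $(x_k(u),\lambda_k(u))$ be the orbit of $(\tilde x(u),\tilde\lambda(u))$ along it. Put
$$\epsilon_k=c_2\big((k+1)^{-2}+r\big),\qquad c_2=\min(c_1/2,\delta_0/8),$$
so that $\sum_{k\le N}\epsilon_k\le\delta_0/2$. We construct closed intervals $[0,1]\supset J_0\supset\dots\supset J_N$ with
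$$\lambda_k(J_k)=[\zeta-\epsilon_k,\zeta+\epsilon_k].$$

The interval $J_0$ exists by (4.2). Fix $\delta_1$ small in terms of $K$ and $c_2$. On $J_k$, induction with Lemma 2.1 gives $|x_j|\le2\delta_1e^{S_j}$ for $j\le k$, and hence
$$|\lambda_{k+1}-\lambda_k|\le C\delta_1^2e^{2K-2k^{1/4}}\le\epsilon_k-\epsilon_{k+1}.$$
The intermediate value theorem now supplies $J_{k+1}$.

To bound $|J_N|$ from below, put $d_k=|\partial_u\lambda_k|$, $e_k=e^{-S_k}|\partial_ux_k|$ and $r_k=\epsilon_k+x_k^2$. Differentiating (1.1) on $J_N$ gives, for small $\delta_1$,
$$e_{k+1}\le(1+Cr_k)e_k+d_k,\qquad d_{k+1}\le(1+Cr_k)d_k+e^{2S_k}e_k.$$
So $\max(d_k,e_k/(k+1))$ grows at step $k$ by a factor of at most $1+Cr_k+(k+1)e^{2S_k}$. The product of these factors is bounded. Thus $d_N\le C$, and $|J_N|\ge cr$.

Remove from $J_N$ the set (4.3) with $\rho=e^{-N}$. On the remaining set, which has measure at least $cr$,
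$$e^{-CN}\le|x_N|\le e^{-\sqrt N},\qquad|\lambda_N-\zeta|\le2r,\qquad|G(\lambda_N)|\le Ct^{-1/2}. \tag{4.5}$$

**Step 4. Waiting and Spiking.** Restart from a state satisfying (4.5), and freeze the walk at its curvature. Consider a Brownian motion with the same variance and drift. By the reflection principle and Girsanov's theorem, with probability at least $c\sqrt{N/t}$ it stays below $\sqrt N/4$ until time $t$ and ends above $-\sqrt t$. By (2.2), with probability at least $c\sqrt{N/t}$ the walk stays below $\sqrt N/2$ and ends above $-2\sqrt t$.

On this event Lemma 2.1 applies inductively for $t$ steps, since the sum in its hypothesis is $O(t^2e^{-\sqrt N})$. At the end,
$$e^{-C\sqrt t}\le|x|\le\kappa_0,\qquad|\lambda-\zeta|\le3r,\qquad|G(\lambda)|\le Ct^{-1/2}.$$
By Proposition 3.1, a spike follows with probability at least $c$.

The words in (4.1) are prefix-free, and $p(\omega')\ge c$. Multiplying the estimates gives
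$$\mathbb P(T>t)\ge c\,n^{-\vartheta(\lambda_0)/2}\cdot N^{-1/2}\cdot r\cdot\sqrt{N/t}=c\,n^{-\vartheta(\lambda_0)/2}\,r\,t^{-1/2}.\qquad∎$$

## 5 Late Spikes: The Exponent

**Theorem 3.** *Let $z_0$ have a bounded density on $\mathcal K$. Suppose that there is a critical curvature and that (1.4) holds. Then $\mathbb P(T>t)\le t^{-\gamma+o(1)}$ for every $\kappa\le\kappa_0$.*

We first prove three lemmas. They assume a bounded initial density but not (1.4). From now on, constants may depend on $\kappa$ and on the density bound.

Fix $0<\nu\le10^{-5}$, let $t$ be a large integer, and put $\ell=t^\nu$. An event or error is *negligible* if its probability or size is $O(t^{-A})$ for every $A$. We write $X\lessapprox Y$ for $X\le C\ell^{100}Y$.

No spike occurs outside $\mathcal K_\kappa=\mathcal K\cap\{\lambda\ge2\kappa\}$, and the chain cannot return to this set. Call a time $s$ *active* if $z_s\in\mathcal K_\kappa$ and $|x_s|\ge e^{-\ell}$. A *silence* is a maximal interval of inactive times that follows an active time.

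**Lemma 5.1 (Few Active Times).** *For small $\beta>0$ and any starting point,*
$$\mathbb E\sum_s|x_s|^\beta\mathbf 1(z_s\in\mathcal K_\kappa)\le C\beta^{-5}.$$
*The event that there are more than $\ell^6$ active times is negligible.*

*Proof.* Cut $[2\kappa,\Lambda]$ into $O(\beta^{-3})$ intervals $U$ of length at most $\beta^3$, each of which is either near a pole or has $|b_i|\ge\rho_0$ for all $i$. By (1.3), at most $C$ steps with $x^2>\beta^3$ start in each $U$. We claim that there are a sign and an exponent $\beta'\in\{\beta/2,\beta\}$, depending only on $U$, such that all other steps starting in $U$ satisfy
$$\pm\,\mathbb E\big[|x_{s+1}|^{\beta'}-|x_s|^{\beta'}\mid\mathcal F_s\big]\ge c\beta^2|x_s|^{\beta'}.$$

Near a pole this follows from (2.3). Otherwise fix $\lambda\in U$ and put $\psi(\beta)=\sum_ip_i|b_i(\lambda)|^\beta$. Then
$$(\psi(\beta)-1)-2(\psi(\beta/2)-1)=\sum_ip_i\big(|b_i(\lambda)|^{\beta/2}-1\big)^2\ge c\beta^2.$$
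So one of the two brackets has modulus at least $c\beta^2/3$. Varying $\lambda\in U$ and $x^2\le\beta^3$ changes the mean multiplier by $O(\beta^3)$, which proves the claim.

The times spent in $U$ form an interval, and $x$ is bounded. Summing the claim over these times bounds their contribution by $C\beta^{-2}$, which proves the first assertion.

With $\beta=1/\ell$, the expected number of active times is at most $C\ell^5$ from any starting point. As in Khas'minskii's lemma [6], Markov's inequality and the strong Markov property show that more than $\ell^6$ occur with probability at most $2^{-c\ell}$. ∎

The next lemma controls the *spike collapse* observed in [2], in which one step nearly annihilates the prediction. It is proved in Appendix A.

**Lemma 5.2 (No Deep Collapse).** *The event that $|x_{s+1}|<e^{-2\ell}$ for some active $s<T\wedge t^2$ is negligible.*

Define
$$\Phi(g)=\int_1^\infty e^{-g^2s/2}\frac{ds}{\sqrt{2\pi s^3}}.$$
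This function is even, Lipschitz, decreasing on $[0,\infty)$ and bounded by $e^{-g^2/2}$. Its integral is $1$.

**Lemma 5.3 (Length of a Silence).** *Start from $(x,\lambda)\in\mathcal K_\kappa$ with $|x|=e^{-\ell-d}$, and let $\Delta$ be the first active time. Suppose that $\ell^4\le u\le v\le t^2$ and $0<d\le u^{1/4}$. If $|G(\lambda)|>\ell/\sqrt u$, then $\{u<\Delta\le v\}$ is negligible. Otherwise, with $G$ and $\sigma$ evaluated at $\lambda$,*
$$\mathbb P(u<\Delta\le v)=\frac d{\sigma\sqrt u}\,\Phi\Big(\frac{G\sqrt u}\sigma\Big)+O\Big(\frac{\ell^2}{\sqrt u}+\frac d{\sqrt v}\Big).$$

*Proof.* Up to time $\Delta\wedge t^2$, the curvature changes by at most $Ct^2e^{-2\ell}$ while the chain is in $\mathcal K_\kappa$. If $|b_j(\lambda)|\le\rho_0/2$ for some $j$, then $\log|x|$ is dominated by a walk with drift at most $-2$, and Hoeffding's inequality applies.

Otherwise, Lemma 2.1 shows that $\log|x_s/x|$ stays within $1$ of the frozen walk. The event in question then implies both that $S_{\lfloor u\rfloor}<d+1$ and that $S_k>-1$ for some $k\in(u,t^2]$. If $|G|>\ell/\sqrt u$, one of these is negligible by Hoeffding's inequality.

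If $|G|\le\ell/\sqrt u$, then $\sigma\ge c$, and $\lambda$ is bounded away from $2\kappa$. Write the probability as $\mathbb P(\Delta>u)-\mathbb P(\Delta>v)$. At times $u$ and $v$, the running maximum of $Gs+\sigma B_s$ has density at most $C(u^{-1/2}+|G|)$. By (2.2) with $r=\ell$, we may therefore pass to Brownian motion at a cost of $O(\ell^2/\sqrt u)$. The Brownian probability is
$$\int_u^v\frac d{\sigma\sqrt{2\pi s^3}}\exp\Big(-\frac{G^2s}{2\sigma^2}+\frac{dG}{\sigma^2}-\frac{d^2}{2\sigma^2s}\Big)ds.$$
Dropping the last two terms in the exponent costs $O(\ell/\sqrt u)$. Replacing $v$ by $\infty$ costs $O(d/\sqrt v)$. ∎

Let $\alpha_j$ be the first time of the $j$-th silence. Call this silence *regular* if:

- time $0$ is active and $\alpha_j\le t^2$;
- at most $\ell^6$ active times precede $\alpha_j$;
- $|x_{\alpha_i}|\ge e^{-2\ell}$ for all $i\le j$.

There are at most $\ell^6$ regular silences. Let $\Delta_j$ be the length of the $j$-th silence if it is regular and has length at most $t^2$, and put $\Delta_j=0$ otherwise. For $\ell^4\le u\le t^2$, Lemma 5.3 gives, up to a negligible error,
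$$\mathbb P(\Delta_j>u\mid\mathcal F_{\alpha_j})\le C\ell^2u^{-1/2}\,\mathbf 1\big(|G(\lambda_{\alpha_j})|\le\ell/\sqrt u\big). \tag{5.1}$$
By Lemmas 5.1 and 5.2, outside a negligible event,
$$t<T\le t^2\ \Longrightarrow\ \text{all silences before }T\text{ are regular, and one has }\Delta_j>u_t:=\frac t{2\ell^6}. \tag{5.2}$$

We also need a reference measure on $\mathcal K_\kappa$, namely
$$\mathfrak m(dx\,d\lambda)=\frac{dx\,d\lambda}{|x|\sqrt{\lambda^2-4x^2}}.$$
Direct calculation gives $\det DF_i=(1-h_i^2x^2)(b_i-3h_i^2x^2)$. By (1.2), the Jacobian of $F_i$ with respect to $\mathfrak m$ is
$$J_i=\frac{|b_i-3h_i^2x^2|}{|b_i+h_i^2x^2|}. \tag{5.3}$$
Each point $(x',\lambda')$ has at most five preimages, since $x$ determines $\lambda$ and solves
$$x'(1+h_i^2x^2)=x\big((1-h_i^2x^2)^2-h_i\lambda'\big).$$

The map $F_i$ fixes the axis $\{x=0\}$ pointwise, and it is locally invertible there away from its pole. So for each $\rho>0$ there is $\delta>0$ such that $F_i$ is injective on $\{|x|\le\delta,\ |b_i|\ge\rho\}$, with $J_i\ge e^{-Cx^2}$. Call a step with index $i$ from this set *tame*. By (1.3), the product of the Jacobians along any run of tame steps is at least $c(\rho)$.

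*Proof of Theorem 3.* **Step 1. The Occupation Measure.** Let $\mathcal K'=\mathcal K\cap\{\lambda\ge\zeta_1-\epsilon\}$ for a small $\epsilon>0$. We claim that
$$\sum_s\mathbb P(z_s\in E)\le C\,\mathfrak m(E)\qquad\text{for Borel }E\subset\mathcal K'. \tag{5.4}$$
By (1.4), $[\zeta_1-\epsilon,\Lambda]$ contains no pole. Moreover, every step within $\mathcal K'$ has $|b_i-3h_i^2x^2|\ge c$. In the first alternative of (1.4), this holds because $b_i\le-c$. In the second, it holds because $h_i^2x^2\le h_i(\Lambda-\zeta_1+\epsilon)/(4-h_i\Lambda)$.

Consider the operator that transports $\mathfrak m$-densities by one step within $\mathcal K'$. Split it as $\mathcal L_0+\mathcal L_1$, according to whether the step starts from $|x|\le\delta$ or from $|x|>\delta$. Since $1/J_i\le C|x'|/|x|$, we have $\mathcal L_11\le C|x|$.

For small $\delta$, the steps in $\mathcal L_0$ are tame. Hence, for $k\ge1$,
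$$(\mathcal L_0^k|x|)(z)\le C\,\mathbb E_z\big[|\check x_k|;\ k<\check\tau\big].$$
Here $(\check x_k,\check\lambda_k)$ is the chain that applies the local inverses of the $F_i$ with probabilities $p_i$, and $\check\tau$ is the first time that $|\check x|>3\delta$ or $\check\lambda>\Lambda$. The curvature of this chain increases by amounts comparable to $\check x^2$, and its multipliers are $b_i^{-1}+O(\check x^2)$. The proof of Lemma 5.1 therefore applies with $b_i^{-1}$ in place of $b_i$ and one fixed small $\beta$. Thus $\mathcal R=\sum_{k\ge0}\mathcal L_0^k$ satisfies $\mathcal R|x|\le C$.

The initial $\mathfrak m$-density $f_0$ is at most $C|x|$. By (1.3), an orbit has at most $k_0=C/\delta^2$ steps with $|x|>\delta$. The occupation density is thus $\sum_{k\le k_0}(\mathcal R\mathcal L_1)^k\mathcal Rf_0$, which is bounded. This proves (5.4).

**Step 2. Conclusion.** Let
$$E=\mathcal K_\kappa\cap\{|x|\ge e^{-2\ell},\ |G(\lambda)|\le\ell/\sqrt{u_t}\}.$$
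For large $t$, this set lies in $\mathcal K'$. Integrating first in $x$ gives $\mathfrak m(E)\le C\ell\,(\ell/\sqrt{u_t})^{2\gamma-1}$. By (5.1), (5.2) and (5.4), up to a negligible error,
$$\mathbb P(t<T\le t^2)\le C\ell^2u_t^{-1/2}\,\mathfrak m(E)\lessapprox t^{-\gamma}.$$
Sum this over $t,t^2,t^4,\dots$, and recall that $\nu$ may be arbitrarily small. ∎

## 6 Late Spikes: The Constant

**Theorem 4.** *Fix any $0<h_1<\dots<h_m$, any $\Lambda<4/h_m$ and any bounded initial density on $\mathcal K$. For Lebesgue-almost every $(p_i)$, there is $C_\star\in[0,\infty)$ such that (1.5) holds for all $\kappa<\kappa_0$. Moreover, outside an event of probability $o(1/t)$, $T>t$ implies*
$$|x_s|\le\exp(-t^c)\quad\text{and}\quad|G(\lambda_s)|\le2t^{-1/3}\qquad\text{for all }\sqrt t\le s\le t/2.$$

*Proof.* **Step 1. Parameter Choices.** Fix $\nu=10^{-5}$. By Fubini's theorem, we may fix $p_2,\dots,p_{m-1}$ and vary $q=p_m$ at the expense of $p_1$. We indicate the dependence on $q$ by a subscript.

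The drift $G_q(\lambda)$ is affine in $q$, with slope $D(\lambda)=\log|b_m(\lambda)/b_1(\lambda)|$. By (2.1), this slope is positive at every critical curvature. Solving $G_q(\lambda)=0$ for $q$ gives an analytic function of $\lambda$, whose critical points are the double zeros. By Sard's theorem, for almost every $q$ all critical curvatures are simple and different from $\Lambda$.

It therefore suffices to work on small compact intervals $\Theta\subset\Theta'\subset\Theta''$, each in the interior of the next, with the following properties. On $\Theta''$, the critical curvatures are simple zeros $\zeta_k(q)<\Lambda$, analytic in $q$, with $\zeta_k'\ne0$ and with disjoint ranges. Put $U_k=\zeta_k(\Theta')$ and $\mathbf P=\int_{\Theta''}\mathbb P_q\,dq$. For all $\lambda\in[2\kappa,\Lambda]$ and small $r$,
$$|\{q\in\Theta'':|G_q(\lambda)|\le r\}|\le Cr. \tag{6.1}$$
Call an event *small* if the integral of its $\mathbb P_q$-probability over $\Theta$ is $O(t^{-1-c})$ for an absolute $c>0$.

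**Step 2. The Trajectory Cannot Aim at a Zero.** Call a word $\omega$ of length $s\ge1$ *typical* for $q$ if $|\partial_q\log p_q(\omega)|\le\ell\sqrt s$. This derivative is a sum of bounded, centred, independent variables. So the event that some initial word of length at most $t^2$ is atypical is negligible. Since $|\partial_q^2\log p_q(\omega)|\le Cs$, typical words satisfy
$$p_q(\omega)\le C\ell\sqrt s\int_{\Theta''}p_{q'}(\omega)\,dq'. \tag{6.2}$$

Put $A_j=\alpha_j$ if the $j$-th silence is regular, and $A_j=0$ otherwise. As functions of $z_0$ and the samples, these variables and the trajectory do not depend on $q$. Sum over the words leading to $\alpha_j$, and use (5.1), (6.1) and (6.2). For $E\in\mathcal F_{\alpha_j}$ and $1\le u\le t^2$, this gives, up to a negligible error,
$$\mathbf P(E,\ \Delta_j>u)\le C\ell^4u^{-1}\,\mathbf E\big[\sqrt{A_j};E\big]. \tag{6.3}$$
For $u<\ell^4$ the inequality is trivial.

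Summing over $u$ gives $\mathbf E\Delta_j\le C+C\ell^5\mathbf E\sqrt{A_j}$. Also $A_j\le\ell^6+\sum_{i<j}\Delta_i$. Thus the finite number $M=\max_j\mathbf EA_j$ satisfies $M\le C\ell^6+C\ell^{11}\sqrt M$, so $M\le C\ell^{22}$. Returning to (6.3), and using (5.1) for the later silence in the last estimate, we obtain for $u,v\in[\ell^4,t^2]$
$$\begin{aligned}
\mathbf P(\exists j:\Delta_j>u)&\le C\ell^{32}u^{-1},\\
\mathbf P(\exists j:\Delta_j>u,\ \alpha_j>v)&\le C\ell^{32}u^{-1}v^{-1/2},\\
\mathbf P(\exists j<j':\Delta_j>u,\ \Delta_{j'}>v)&\le C\ell^{32}u^{-1}v^{-1/2}.
\end{aligned} \tag{6.4}$$

Combine the first line with (5.2) and sum over $t,t^2,t^4,\dots$. This yields
$$\mathbf P(T>t)\le C\ell^{38}/t. \tag{6.5}$$
In particular, $\{T>t^2\}$ is small. Now apply the other two lines with $u=u_t$, and with $v=t^{1/100}$ and $v=t^{3/4}/(2\ell^6)$ respectively. Outside a small event, $T>t$ implies that some regular silence satisfies
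$$\alpha_j\le t^{1/100},\qquad t-t^{3/4}<\alpha_j+\Delta_j\le t^2. \tag{6.6}$$

**Step 3. The Probability of One Long Silence.** Let $t^{1/80}\le y\le t^{1/20}$. Let $\tau_y$ be the first time that $|x|\le e^{-y}$, and let $\tau_y'$ be the next active time. Given $z_0$, let $\Omega_k^y(z_0)$ be the finite set of words $\omega$ for which $\tau_y=|\omega|\le y^3$ and $(x,\lambda)=F_\omega(z_0)$ satisfies
$$|x|\ge e^{-y-\sqrt y},\qquad\lambda\in U_k.$$
For such a word, define $q_\omega\in\Theta'$ by $\zeta_k(q_\omega)=\lambda$. Let $L_k^y(u)$ be the event that the samples begin with a word in $\Omega_k^y(z_0)$ and that $u<\tau_y'\le t^2$.

Fix $k$ and write $\bar\sigma(q)=\sigma_q(\zeta_k(q))$. Choose a coordinate $\Psi(q)$ with $\Psi'(q)=D(\zeta_k(q))/\bar\sigma(q)>0$. Then
$$\frac{G_q(\lambda)}{\sigma_q(\lambda)}=\Psi(q)-\Psi(q_\omega)+O(|q-q_\omega|^2).$$
Put $\Phi_t(g)=\sqrt t\,\Phi(\sqrt t\,g)$, and define the finite measure
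$$\mathcal M_y=\mathbb E\sum_{\omega\in\Omega_k^y(z_0)}\frac{y\,p_{q_\omega}(\omega)}{\bar\sigma(q_\omega)}\,\delta_{\Psi(q_\omega)},$$
where the expectation is over $z_0$. This measure depends on neither $t$ nor $q$.

Let $u\in[t-t^{3/4},t]$, and apply Lemma 5.3 at time $\tau_y$, with $d=y+O(\sqrt y)$. Outside a window $|q-q_\omega|\le C\ell/\sqrt t$, the conditional probability of $L_k^y(u)$ is negligible. Inside it, $p_q(\omega)/p_{q_\omega}(\omega)=1+O(y^3\ell/\sqrt t)$, and $\omega$ contributes
$$\frac{y\,p_{q_\omega}(\omega)}{\bar\sigma(q_\omega)}\Big[\Phi_t\big(\Psi(q)-\Psi(q_\omega)\big)+O\big(\sqrt{t/y}\big)\Big]$$
to $t\,\mathbb P_q(L_k^y(u))$. We regard functions of $q$ as functions of $\Psi(q)$, and write $|\mathcal M_y|$ for the total mass. Integrating the errors gives
$$\big\|t\,\mathbb P_q(L_k^y(u))-\mathcal M_y*\Phi_t\big\|_{L^1(\Psi(\Theta''))}\le C\ell y^{-1/2}|\mathcal M_y|+t^{-1}. \tag{6.7}$$

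On $L_k^y(t)$, outside a negligible event, $|G_q(\lambda_{\tau_y'})|\le t^{-1/3}$. By Proposition 3.1, a spike then follows with probability at least $\frac12$. So (6.5) also bounds $\mathbf P(L_k^y(t))$. The convolution in (6.7) has mass $(1-o(1))|\mathcal M_y|$ on $\Psi(\Theta'')$. It follows that
$$|\mathcal M_y|\le C\ell^{38}, \tag{6.8}$$
and that the right-hand side of (6.7) is $O(t^{-c})$. In particular, $L_k^y(t-t^{3/4})\setminus L_k^y(t)$ is small.

**Step 4. Removing the Dependence on $y$.** Let $q\in\Theta$, and consider a silence satisfying (6.6). By (5.1), outside a negligible event its curvature is within $o(1)$ of some $\zeta_k(q)$.

Since $|x|$ grows by a factor of at most $3$ per step, all times $s<\alpha_j$ have $|x_s|\ge3^{-\alpha_j}e^{-\ell}>e^{-y}$. During the silence, the frozen walk leaves any interval of length $y+2$ within $\lceil y^2\rceil$ steps with probability at least $c$. Outside a negligible event, $\tau_y$ therefore occurs in this silence, by time $y^3$, and with bounded overshoot in $\log|x|$. With Steps 2 and 3, this shows that
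$$\{T>t\}\setminus\bigcup_kL_k^y(t)\quad\text{is small.} \tag{6.9}$$

Let $\tau^*$ be the first active time after $t$. Define the disjoint events
$$L_k=\big\{\text{no time in }[\sqrt t,t]\text{ is active},\ \ \tau^*\le t^2,\ \ \lambda_t\in U_k,\ \ |G_q(\lambda_t)|\le t^{-1/3}\big\}.$$
For large $t$ they depend on neither $y$ nor $\kappa$. By Proposition 3.1,
$$\mathbb P_q(T>t\mid\mathcal F_{\tau^*})\ge\frac{1-o(1)}{1+3\kappa}\ge\frac12\qquad\text{on }L_k. \tag{6.10}$$

Up to a negligible event, $L_k^y(t)\subset L_k$ for each $k$. The difference $L_k\setminus L_k^y(t)$ belongs to $\mathcal F_{\tau^*}$, so it is small by (6.9) and (6.10). Put $Q_t=t\,\mathbb P_q(L_k)$ and $H=\Psi(\Theta)$. We have shown that
$$\|Q_t-\mathcal M_y*\Phi_t\|_{L^1(H)}\le Ct^{-c}\qquad\text{for all }y\in[t^{1/80},t^{1/20}]. \tag{6.11}$$

**Step 5. Differentiation.** The freedom to choose $y$ in (6.11) lets us replace $\mathcal M_y$ by one fixed measure. Put $t_j=2^{2^j}$ and $y_j=t_j^{1/80}$, so that both $y_j$ and $y_{j+1}$ are admissible for $t_j$.

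Let $f$ be supported in $H$, with $|f|\le1$ and $\operatorname{Lip}f\le Ct_j^{1/4}$. Then $|f-f*\Phi_{t_j}|\le Ct_j^{-1/4}$, so (6.8) and (6.11) give
$$\Big|\int f\,d\mathcal M_{y_{j+1}}-\int f\,d\mathcal M_{y_j}\Big|\le Ct_j^{-c}.$$
Hence $\mathcal M_{y_j}$ converges vaguely in the interior of $H$ to a Radon measure $\mathcal M$. For such $f$ with compact support in the interior,
$$\Big|\int f\,d(\mathcal M-\mathcal M_{y_j})\Big|\le Ct_j^{-c}. \tag{6.12}$$

Let $H'$ be a compact interval in the interior of $H$. Let $\chi$ be a Lipschitz cut-off, compactly supported in that interior and equal to $1$ near $H'$. Given $t$, choose $j$ with $t^2\le t_j\le t^4$, so that $y_j$ is admissible for $t$.

If $g$ is supported in $H'$ and $|g|\le1$, then $f=\chi\cdot(g*\Phi_t)$ has Lipschitz constant at most $C\sqrt t\le Ct_j^{1/4}$. Apply (6.12) and take the supremum over $g$. Combining the result with (6.8), (6.11) and the Gaussian decay of $\Phi$ gives
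$$\|Q_t-(\chi\mathcal M)*\Phi_t\|_{L^1(H')}\le Ct^{-c}.$$

The kernel $\Phi$ is a mixture of normalised indicators of centred intervals. By Lebesgue's differentiation theorem for measures, $(\chi\mathcal M)*\Phi_t$ converges almost everywhere to a finite limit. Take $t$ along the sequence $j^R$, with $R$ a large integer, so that all errors $t^{-c}$ are summable. Along this sequence, $Q_t$ converges for almost every $q\in\Theta$ to a finite limit $C_k(q)$.

**Step 6. Reassembly.** Put $C_\star=\sum_kC_k(q)$. Along the same sequence, for almost every $q$ and every rational $\kappa<\kappa_0$, Step 4 gives
$$t\,\mathbb P_q\Big(\{T>t\}\setminus\bigcup_kL_k\Big)\to0.$$
With (6.10), this proves (1.5) along the sequence. Since $(j+1)^R/j^R\to1$, monotonicity in $t$ and $\kappa$ gives (1.5) in full. The last assertion follows from the same display at the largest $j^R\le t$, because the curvature changes negligibly over the inactive times in the definition of $L_k$. ∎

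*Proof of Theorem 1.* Before conditioning, $\lambda_0+2x_0$ and $\lambda_0-2x_0$ are independent, each distributed as $(\lambda_\circ/n)\chi_n^2$. Thus $z_0$ has a bounded density for $n\ge2$, and $\lambda_0\to\lambda_\circ$ in probability. Given $\lambda_0$, the density of $\mu_0$ is proportional to
$$\Big(1-\frac{4\mu^2}{n\lambda_0^2}\Big)^{n/2-1}.$$
For large $n$, it is bounded below on $[0,1]$, locally uniformly in $\lambda_0$.

Part a) is Proposition 2.2. For b), apply Theorem 2 with an interval $I$ just above each critical curvature, which is possible by (2.1). For the bound uniform in $n$, take $I$ around $\lambda_\circ$; there is a critical curvature below it, because $G<0$ near $0$. Parts c) and d) follow from b) and Theorems 3 and 4. ∎

## Appendix A. Proof of Lemma 5.2

Fix $A>0$, and let $\rho\le\rho_0/4$ be a small constant to be chosen. Take $\delta$ as in the definition of tame steps. Decrease it so that $h_m^2\delta^2\le\rho$, and so that a step with $|x|\le\delta$ changes each $b_j$ by at most $\rho$. Call the remaining steps *wild*, and put $k=\lfloor\frac12\log_3\ell\rfloor$.

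**Step 1. Few Wild Steps Precede a Spike.** At most $C(\delta)$ steps have $|x|>\delta$. Every other wild step draws some index $j$ while $|x|\le\delta$ and $|b_j|<\rho$. Let $N_j(s)$ count these steps before time $s$.

Put $\beta=\beta_0$ and $R=(\rho_0/\rho)^\beta$. A counted step multiplies $|x|^\beta R^{N_j}$ by at most $(2\rho)^\beta R=(2\rho_0)^\beta$. Let $s_0$ be the first time that the curvature is near pole $j$. By (2.3), from $s_0$ until the curvature leaves that neighbourhood,
$$|x_s|^\beta R^{N_j(s)}\exp\big(\beta(s-s_0)+C'\lambda_s\big)$$
is a supermartingale, provided $C'$ is large enough to compensate for the steps with $|x|>\delta$. Therefore
$$\mathbb E\sum_{s:\,|b_j(\lambda_s)|\le\rho_0}|x_s|^\beta R^{N_j(s)}\le C(\rho).$$

Just after a counted step, $|b_j|\le\rho_0/2$. If a spike occurs then or later, it either occurs near the pole or follows an exit from that neighbourhood. In both cases, by (1.3), the remaining terms $|x_s|^\beta$ in the sum total at least $c$. Hence
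$$\mathbb P\big(N_j(T)\ge k/(2m)\big)\le C(\rho)R^{-k/(2m)},$$
which is $O(t^{-A})$ if $\rho$ is small enough. So, outside an event of probability $O(t^{-A})$, at most $k$ wild steps precede $T$.

**Step 2. The Effect of One Wild Step.** On $\mathcal K_\kappa$, for fixed $x$, the integral of $(\lambda^2-4x^2)^{-1/2}$ over a $\lambda$-interval of length $r$ is at most $C\sqrt r$. By (5.3), $J_i\le\epsilon\le\frac12$ implies $|b_i-3h_i^2x^2|\le8\epsilon h_i^2x^2$. Hence $\mathfrak m(J_i\le\epsilon)\le C\sqrt\epsilon$. For Borel $E\subset\mathcal K_\kappa$, the area formula gives
$$\mathfrak m(F_i^{-1}E)\le C\sqrt\epsilon+5\,\mathfrak m(E)/\epsilon.$$
Write $\mathfrak m_1=\min(\mathfrak m,1)$. Optimising over $\epsilon$ yields
$$\mathfrak m_1(F_i^{-1}E)\le C\,\mathfrak m_1(E)^{1/3}.$$

**Step 3. Conclusion.** Fix a word of length $s\le t^2$ and a set of at most $k$ wild times. Pulling a set back along a run of tame steps multiplies $\mathfrak m_1$ by at most $C$. With Step 2, the initial points that follow this pattern and end in $E$ therefore have probability at most $C\,\mathfrak m_1(E)^{3^{-k}}$. The constant is independent of $k$, since the exponents of the successive constants form a geometric series.

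A deep collapse requires a visit to
$$E=\Big\{|x|\ge e^{-\ell},\ \min_i|b_i+h_i^2x^2|\le e^{-\ell}\Big\}\cap\mathcal K_\kappa,$$
and $\mathfrak m(E)\le C\ell e^{-\ell/2}$. Average over words, and sum over $s$ and over patterns. Since $3^{-k}\ge\ell^{-1/2}$, the probability of such a visit by time $t^2$, after at most $k$ wild steps, is at most
$$C(t^2+1)^{k+1}\big(C\ell e^{-\ell/2}\big)^{3^{-k}}\le\exp\big(C\log^2t-c\sqrt\ell\big).$$
This is negligible. As $A$ was arbitrary, the lemma follows. ∎
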